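# A Short Convergence Proof for the Distributed Asynchronous Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the DAPD algorithm of Bianchi, Hachem and Iutzeler, randomly activated agents minimize a sum of composite convex costs over a graph. We give a short proof of its almost sure convergence. Once a weighted loop is attached to each node, the primal and dual variables form a single array, and an active agent replaces its row by a constant plus the same row of the antisymmetric part. The key inequality then comes from Pythagoras' theorem. No convergence result on splitting methods or averaged operators is used.**

***Index Terms*—Distributed optimization, Asynchronous algorithms, Primal-dual methods, Fejér monotonicity.**

## I. Introduction

Let $N\ge2$ agents cooperate to solve

$$\inf_{x\in\mathcal X}\ \sum_{n=1}^N f_n(x)+g_n(x) \tag{1}$$

on a Euclidean space $\mathcal X$, the pair $(f_n,g_n)$ being known only to agent $n$.

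**Assumption 1.** For every $n$,

i) $g_n:\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous;

ii) $f_n:\mathcal X\to\mathbb R$ is convex and differentiable, with $L$-Lipschitz gradient.

The main result of Bianchi, Hachem and Iutzeler [1, Th. 3] is that their Distributed Asynchronous Primal Dual algorithm (DAPD), with parameters $\tau^{-1}-\rho^{-1}>L/2$, converges almost surely to a solution of (1). Their journal paper [2, Th. 5] lowers the threshold to $L/(2d_{\min})$, where $d_{\min}$ is the smallest degree in the network. We prove this stronger statement. As in [2], the limit is a random minimizer, and one sign misprinted in the algorithm of [1] is corrected. Section VI shows that both points are necessary.

The proof in [1], [2] has several layers. The problem is dualized, and an intermediate method, ADMM+, is identified with the algorithm of Vũ [3] and Condat [4]. The operator of that algorithm is known to be averaged in a metric coupling the primal and dual variables. This metric is split into agent blocks, and a randomized Krasnosel'skiĭ–Mann theorem [2], [5], [6] concludes. Direct Lyapunov arguments exist in neighboring settings. Fercoq and Bianchi [7] treat uniform sampling, with a step-size condition involving $L$ rather than $L/2$. Latafat, Freris and Patrinos [8] obtain a diagonal metric for a modified iteration.

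When there is no smooth term, distributed ADMM and its relatives have a compact description with one variable per directed edge [9], [10]. Our observation is that DAPD has such a description too, provided that each primal variable is stored on a *loop* of suitable weight. The metric is then diagonal, and the duality, ADMM+ and averagedness layers are replaced by one identity, Eq. (9) below. The loops are akin to the extra coordinates with which O'Connor and Vandenberghe [11] reduce a primal-dual method to Douglas–Rachford splitting.

Section II fixes the setting. Section III studies one synchronous step, and Section IV randomizes it. Section V deduces the convergence of DAPD, and Section VI gives two examples.

## II. Distributed Optimization Setting

The agents are the nodes of an undirected graph $G$ on $V=\{1,\dots,N\}$. Adjacency is written $m\sim n$, and $d_n$ is the degree of $n$.

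**Assumption 2.** $G$ is a connected simple graph.

**Assumption 3.** Problem (1) has a minimizer, and the relative interiors of the domains of the $g_n$ have a common point.

Throughout, $\tau,\rho>0$ satisfy

$$\tau^{-1}-\rho^{-1}>\frac{L}{2d_{\min}}. \tag{2}$$

Since $d_{\min}\ge1$, this covers the range considered in [1].

We use the following textbook facts.

- **Proximity operator** [12, §31]. For $\gamma>0$, the map $\operatorname{prox}_{\gamma g_n}$ is continuous, and $y=\operatorname{prox}_{\gamma g_n}(v)$ if and only if $(v-y)/\gamma\in\partial g_n(y)$. Also, $\partial g_n$ is monotone, as one sees by adding two subgradient inequalities.
- **Sum rule** [12, Th. 23.8]. Under Assumptions 1 and 3, $x^\star$ minimizes (1) if and only if
$$0\in\sum_n\big(\nabla f_n(x^\star)+\partial g_n(x^\star)\big). \tag{3}$$
- **Doob's theorem** [13, Ch. 11]. A nonnegative supermartingale converges almost surely to a finite limit.

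## III. Synchronous Updates on a Graph with Loops

### A. The operator

Attach a loop to each node, and give the edges and loops the weights

$$c_{nm}=\rho^{-1}\quad(m\sim n),\qquad c_{nn}=d_n(\tau^{-1}-\rho^{-1}).$$

From now on, $\sum_m$ runs over $n$ and its neighbors. Thus $\sum_m c_{nm}=d_n/\tau$, and (2) says that $c_{nn}>L/2$ for all $n$.

Let $\mathcal H$ be the space of arrays $w=(w_{nm})$ with entries in $\mathcal X$, indexed by the ordered pairs such that $m\sim n$ or $m=n$. We equip it with the inner product

$$\langle w,w'\rangle_c=\sum_n\sum_m c_{nm}\langle w_{nm},w'_{nm}\rangle .$$

The transposition $(w^\top)_{nm}=w_{mn}$ is an isometry. Hence the symmetric and antisymmetric parts

$$w^{\rm s}=\tfrac12(w+w^\top),\qquad w^{\rm a}=\tfrac12(w-w^\top)$$

are orthogonal.

Let $\mathsf Pw$ be the array whose $n$-th row has all its entries equal to

$$\mathsf P_nw=\operatorname{prox}_{\tau g_n/d_n}\Big(\frac{\tau}{d_n}\Big[\sum_m c_{nm}w_{mn}-\nabla f_n(w_{nn})\Big]\Big). \tag{4}$$

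Equivalently, $\mathsf P_nw$ is the unique vector satisfying

$$\sum_m c_{nm}(w_{mn}-\mathsf P_nw)\in\nabla f_n(w_{nn})+\partial g_n(\mathsf P_nw). \tag{5}$$

We study the continuous operator

$$\mathsf Tw=\mathsf Pw+w^{\rm a}, \tag{6}$$

whose fixed points are the solutions of $\mathsf Pu=u^{\rm s}$.

**Lemma 1.** *Under Assumptions 1–3, $\operatorname{fix}(\mathsf T)$ is nonempty. For each $u\in\operatorname{fix}(\mathsf T)$, there is a minimizer $x^\star$ of (1) such that $u_{nn}=\mathsf P_nu=x^\star$ for all $n$.*

*Proof:* Suppose that $\mathsf Pu=u^{\rm s}$. This array is symmetric and has constant rows. As $G$ is connected, all its entries equal one vector $x^\star$. Hence $u_{nn}=\mathsf P_nu=x^\star$ and $u_{mn}-x^\star=u^{\rm a}_{mn}$. Sum (5) over $n$, with $w=u$. The left side vanishes by antisymmetry, which gives (3).

For existence, take a minimizer $x^\star$. By (3), there are $s_n\in\nabla f_n(x^\star)+\partial g_n(x^\star)$ with $\sum_n s_n=0$. The Laplacian of a connected graph is self-adjoint and its kernel consists of the constants, so its range consists of the families with zero sum. We can therefore find $v\in\mathcal X^N$ with $\sum_m c_{nm}(v_m-v_n)=s_n$ for all $n$. Put $u_{nm}=x^\star+v_n-v_m$. Then (5) gives $\mathsf P_nu=x^\star$, so $\mathsf Pu=u^{\rm s}$. ∎

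### B. The key inequality

Smoothness enters through a known three-point inequality (see, *e.g.*, [14]), which we prove for completeness.

**Lemma 2.** *If $f:\mathcal X\to\mathbb R$ is convex with $L$-Lipschitz gradient, then for all $x,x',x^\star\in\mathcal X$,*

$$\langle\nabla f(x)-\nabla f(x^\star),\,x'-x^\star\rangle\ge-\tfrac L4\|x'-x\|^2. \tag{7}$$

*Proof:* After subtracting an affine function, we may assume that $f(x^\star)=0$ and $\nabla f(x^\star)=0$, so that $f\ge0$. Put $h=(x'-x)/2$. Convexity and the Taylor bound for a Lipschitz gradient give

$$0\le f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2,$$

$$f(x)+\langle\nabla f(x),x^\star-h-x\rangle\le f(x^\star-h)\le\tfrac L2\|h\|^2 .$$

Adding the outer inequalities yields $0\le\langle\nabla f(x),x+2h-x^\star\rangle+L\|h\|^2$, which is (7). ∎

**Theorem 1.** *Suppose that Assumptions 1–3 and (2) hold, and set $\varepsilon=1-L/(2\min_n c_{nn})>0$. For all $w\in\mathcal H$ and $u\in\operatorname{fix}(\mathsf T)$,*

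$$\|\mathsf Tw-u\|_c^2\le\|w-u\|_c^2-\varepsilon\|\mathsf Tw-w\|_c^2. \tag{8}$$

*Proof:* Put $z=w-u$ and $y=\mathsf Pw-\mathsf Pu$. By (6),

$$\mathsf Tw-u=y+z^{\rm a},\qquad \mathsf Tw-w=y-z^{\rm s}.$$

Since $\|z^{\rm s}\|_c^2+\|z^{\rm a}\|_c^2=\|z\|_c^2$ and $z^{\rm s}-z^{\rm a}=z^\top$, we get

$$\|\mathsf Tw-u\|_c^2+\|\mathsf Tw-w\|_c^2=\|w-u\|_c^2-2\langle y,z^\top-y\rangle_c. \tag{9}$$

With $x^\star$ as in Lemma 1, row $n$ of $y$ is constant and equal to $y_n=\mathsf P_nw-x^\star$. Thus

$$\langle y,z^\top-y\rangle_c=\sum_n\Big\langle y_n,\ \sum_m c_{nm}(z_{mn}-y_n)\Big\rangle .$$

The inner sum is the left side of (5) at $w$ minus the same expression at $u$. Monotonicity of $\partial g_n$, followed by Lemma 2, gives

$$\langle y,z^\top-y\rangle_c\ge\sum_n\langle y_n,\nabla f_n(w_{nn})-\nabla f_n(x^\star)\rangle\ge-\frac L4\sum_n\|\mathsf P_nw-w_{nn}\|^2 .$$

The vectors $\mathsf P_nw-w_{nn}$ are the diagonal entries of $\mathsf Tw-w$, and $L/2\le(1-\varepsilon)c_{nn}$. Therefore $-2\langle y,z^\top-y\rangle_c\le(1-\varepsilon)\|\mathsf Tw-w\|_c^2$, and (9) gives (8). ∎

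## IV. Randomized Row Updates

We now update only the rows belonging to a random set of agents.

**Assumption 4.** The subsets $(\mathcal V^k)_{k\ge1}$ of $V$ are i.i.d., and $p_n=\mathbb P[n\in\mathcal V^1]>0$ for every $n$.

Starting from any $w^0\in\mathcal H$, let

$$w^{k+1}_{nm}=\begin{cases}(\mathsf Tw^k)_{nm}&\text{if } n\in\mathcal V^{k+1},\\ w^k_{nm}&\text{otherwise.}\end{cases} \tag{10}$$

The weighting by $1/p_n$ in the next proof comes from [5]. The usual passage through a countable dense set of fixed points [6] is replaced by a finite set. This rests on the fact that convergence of distances extends to affine hulls, which appears in a deterministic setting in [15].

**Theorem 2.** *Under Assumptions 1–4 and (2), the sequence $(w^k)_k$ converges almost surely to a random point of $\operatorname{fix}(\mathsf T)$.*

*Proof:* Define the Euclidean norm $\|w\|_p^2=\sum_n p_n^{-1}\sum_m c_{nm}\|w_{nm}\|^2$, and let $\mathcal F_k=\sigma(\mathcal V^1,\dots,\mathcal V^k)$. Each $w^k$ takes finitely many values, so all expectations below are finite. Given $\mathcal F_k$, row $n$ is updated with probability $p_n$. Hence, for $u\in\operatorname{fix}(\mathsf T)$,

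$$\mathbb E\big[\|w^{k+1}-u\|_p^2\,\big|\,\mathcal F_k\big]-\|w^k-u\|_p^2=\|\mathsf Tw^k-u\|_c^2-\|w^k-u\|_c^2 .$$

By (8),

$$S_k(u)=\|w^k-u\|_p^2+\varepsilon\sum_{j<k}\|\mathsf Tw^j-w^j\|_c^2 \tag{11}$$

is a nonnegative supermartingale.

As $\mathcal H$ is finite-dimensional, the nonempty set $\operatorname{fix}(\mathsf T)$ has a finite subset $B$ with the same affine hull. Almost surely, $S_k(u)$ has a finite limit for every $u\in B$. Fix such an outcome.

The series in (11) then has bounded partial sums, so it converges. It follows that $\mathsf Tw^k-w^k\to0$ and that $\|w^k-u\|_p$ converges for each $u\in B$. In particular, $(w^k)_k$ is bounded and has a cluster point $w^\infty$. By continuity of $\mathsf T$, this is a fixed point, hence an affine combination of points of $B$.

Since $\|w^k-u\|_p^2-\|u\|_p^2$ is an affine function of $u$, its convergence for $u\in B$ implies its convergence for $u=w^\infty$. So $\|w^k-w^\infty\|_p$ has a limit, which is zero because $w^\infty$ is a cluster point. ∎

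## V. Convergence of the Distributed Asynchronous Primal Dual Algorithm

In DAPD, agent $n$ holds an estimate $x_n\in\mathcal X$ and, for each neighbor $m$, a multiplier $\lambda_{nm}\in\mathcal X$ (denoted $\lambda_{\{n,m\}}(n)$ in [1], [2]).

**DAPD Algorithm.** Start from any $(x^0,\lambda^0)$. For $k=0,1,\dots$:

- Each agent $n\in\mathcal V^{k+1}$ computes
$$\lambda_{nm}^{k+1}=\frac{x_n^k-x_m^k}{2\rho}+\frac{\lambda_{nm}^k-\lambda_{mn}^k}{2}\qquad(m\sim n), \tag{12a}$$
$$x_n^{k+1}=\operatorname{prox}_{\tau g_n/d_n}\Big((1-\tau\rho^{-1})x_n^k-\frac\tau{d_n}\nabla f_n(x_n^k)+\frac\tau{d_n}\sum_{m\sim n}\big(\rho^{-1}x_m^k+\lambda_{mn}^k\big)\Big), \tag{12b}$$
and passes the new values to its neighbors.
- The other agents keep their variables.

**Theorem 3.** *Suppose that Assumptions 1–4 and (2) hold. For every $(x^0,\lambda^0)$, almost surely, the $N$ sequences $(x_n^k)_k$ generated by DAPD converge to a common minimizer $x^\star$ of (1).*

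*Proof:* Define

$$w^k_{nn}=x_n^k,\qquad w^k_{nm}=x_n^k+\rho\lambda_{nm}^k\quad(m\sim n).$$

Row $n$ involves only the variables of agent $n$, so it is unchanged when that agent is idle. When the agent is active, comparing (12b) with (4) gives

$$w_{nn}^{k+1}=x_n^{k+1}=\mathsf P_nw^k=(\mathsf Tw^k)_{nn},$$

and (12a) gives, for $m\sim n$,

$$w^{k+1}_{nm}=\mathsf P_nw^k+\tfrac12(w^k_{nm}-w^k_{mn})=(\mathsf Tw^k)_{nm}.$$

Thus $(w^k)_k$ obeys (10). By Theorem 2, it converges almost surely to a fixed point of $\mathsf T$. By Lemma 1, the diagonal entries of that point all equal one minimizer of (1). ∎

## VI. Two Illustrations

The following examples are not part of the proof. They explain how [1, Th. 3] has to be read. Both use two adjacent agents, $\mathcal X=\mathbb R$, $f_n=g_n=0$, $\rho=1$ and $\tau=1/2$.

*The sign.* In [1], the term $+\lambda^k_{mn}$ of (12b) is printed with a minus sign. The plus sign is the one that follows from [1, Eqs. (7a)–(7d)], and it is the one printed in [2].

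Suppose that the minus sign is used and that both agents are always active. States of the form $x_1=-x_2=t$, $\lambda_{12}=-\lambda_{21}=\ell$ then evolve by $t_{k+1}=\ell_k/2$ and $\ell_{k+1}=\ell_k+t_k$. Starting from $t_0=\ell_0=1$, both sequences tend to infinity.

*The limit is random.* Run (12) with one uniformly chosen agent per step, from $x^0=(1,-1)$ and $\lambda^0=0$. Let $\sigma_k$ be the sum of the four entries of $w^k$. Here $\mathsf P_nw=(w_{1n}+w_{2n})/2$, so $\mathsf T$ preserves the sum of the entries and $(\sigma_k)_k$ is a martingale. It is bounded in $L^2$ by (11), and it tends to $4x^\star$. Hence $\mathbb E[4x^\star\mid\mathcal F_1]=\sigma_1$. This equals $-1$ or $1$ according to which agent moves first, so $x^\star$ is not almost surely constant.

## VII. Conclusion

On a graph with weighted loops, DAPD updates random rows of the map $w\mapsto\mathsf Pw+w^{\rm a}$. Its almost sure convergence, for every i.i.d. activation law that reaches all agents and over the full step-size range of [1] and [2], follows from an orthogonal decomposition and Doob's theorem.
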